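\documentclass[aps,prx]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cMb}{\overline{\mathcal{M}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ciid}{C^{\mathrm{iid}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Generic advantage of adaptive strategies in the asymptotic discrimination\\ of quantum channels with large output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
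Adaptive strategies are known to improve the error exponents for certain specially constructed pairs of quantum channels. We show that this is the typical behaviour when the output system is large. Consider two channels with input dimension $d\geq2$, with $k$ and $\bar k$ Kraus operators where $k\bar k\geq d^2$, and with output dimension at least $d(k+\bar k)$.

(1) For almost every such pair, the adaptive Chernoff exponent is finite and strictly larger than the parallel one, even with entangled inputs. Here exponents are upper limits. Three rounds of channel uses suffice for the separation.
(2) For almost every such pair, each additional round strictly improves the Hoeffding tradeoff at all large type-I exponents.
(3) The second result comes from a dichotomy for the exponent at zero type-I error. It holds for all finite-dimensional pairs whose output spaces intersect trivially and whose Kraus products contain the identity in their span. Either two rounds are optimal or every further round helps, and two single-use semidefinite programs decide which.
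(4) We give two entanglement-breaking channels that perform the same qubit measurement, and whose Chernoff exponent is finite and grows strictly with every round.
\end{abstract}

\maketitle

\section{Introduction}

A tester who has to identify one of two quantum channels from $n$ uses can apply all the uses in parallel to an entangled state, or can let later inputs depend on earlier outputs. The second option is much harder to implement, so one would like to know when it gives a better error exponent.

For classical channels it never does \cite{Hayashi}. For quantum channels it does not in Stein's setting \cite{WBHK,WangWilde,FFRS}, and this has recently been extended to a strong converse and to indefinite causal order \cite{GJL,ZhuWang}. The Chernoff and Hoeffding settings are different. Harrow \emph{et al.} \cite{HHLW} and Krawiec \emph{et al.} \cite{KPP} found pairs that can be discriminated perfectly by adaptive strategies but not by parallel ones. Salek, Hayashi and Winter \cite{SHW} showed that these pairs have a finite parallel exponent. This gave the first asymptotic separation, and it survives a small amount of noise. They also proved that there is no separation for classical-quantum channels, nor for entanglement-breaking channels built on a common projective measurement. They asked under what condition non-adaptive strategies are optimal, and pointed out that this is unknown even for entanglement-breaking channels.

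In particular, it has not been known which of the two behaviours is the typical one. For two channel uses, numerical sampling suggests that an advantage is common \cite{BMQ}, but this says nothing about exponents. The obstacle is that no general formula is available for the parallel exponent or for the adaptive one, see \cite{SinghBergh}.

A second question is how much adaptivity is needed. Harrow \emph{et al.} asked, for a finite number of uses, whether each additional layer of depth can bring an advantage. Perfect discrimination, whenever it is possible, takes only two rounds by the protocol of Duan, Feng and Ying \cite{DFY}. Vence-Nogueira \cite{Vence} recently classified the possible orders of decay of the adaptive error, and found pairs with superexponential decay whose order grows with the number of rounds. For those pairs the error exponent is infinite from the second round on.

This paper addresses both questions in the regime of finite exponents, for channels whose output dimension is large compared with their input dimension and Kraus ranks.
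(i) For almost every such pair, three rounds give a strictly larger Chernoff exponent than one round, with exponents defined as upper limits.
(ii) For all pairs with trivially intersecting output spaces and with the identity in the span of their Kraus products, we determine exactly when finitely many rounds are optimal at zero type-I error.
(iii) Under the dimension assumptions of (i), it follows that almost every pair has an infinite strict hierarchy of rounds in the Hoeffding setting.
(iv) The same hierarchy occurs for the Chernoff exponent of two entanglement-breaking channels with a common POVM.

The proof of (i) does not compute either exponent. It starts from an unknown optimal parallel strategy and removes a small fraction of its channel uses by an operation that is not physical. The removal costs less than those uses are worth, and three rounds can reproduce its effect.

Section \ref{sec:main} states the results, and Section \ref{sec:triples} develops the tools. The generic separation is proved in Section \ref{sec:generic} and the hierarchy in Section \ref{sec:rounds}. Section \ref{sec:conclusion} lists what remains open. The appendices contain the measure-theoretic and analytic lemmas.

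\section{Discrimination with a bounded number of rounds}
\label{sec:main}

\subsection{Formulation}

All spaces are finite dimensional, and $\log$ is to base $2$. We write $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\re X=(X+X^\dagger)/2$. The hypotheses are two channels from $A$ to $B$,
\[
\cM(\rho)=\sum_{i=1}^{k}E_i\rho E_i^\dagger,\qquad \cMb(\rho)=\sum_{j=1}^{\bar k}F_j\rho F_j^\dagger ,
\]
and $d=|A|$. Their Stinespring isometries are $U=\sum_iE_i\otimes|i\rangle$ and $V=\sum_jF_j\otimes|j\rangle$, with environments $K=\mathbb{C}^k$ and $L=\mathbb{C}^{\bar k}$. Identity factors are often omitted.

\begin{definition}
An $r$-round strategy divides $n$ channel uses into groups of sizes $n_1,\ldots,n_r\geq0$, fixed in advance. The uses in a group are applied in parallel. Before each round the tester applies an arbitrary channel to everything it holds, including an unrestricted quantum memory, and after the last round it makes a binary measurement.
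\end{definition}

Let $\alpha_n$ be the probability of rejecting $\cM$ when it is true (type I), and $\beta_n$ that of rejecting $\cMb$ when it is true (type II). For real $a,b$, the generalized Chernoff exponent with $r$ rounds is
\[
C_r(a,b)=\limsup_{n\to\infty}-\frac1n\log P_r^{(n)},\qquad
P_r^{(n)}=\inf\bigl(2^{na}\alpha_n+2^{nb}\beta_n\bigr),
\]
where the infimum is over $r$-round strategies. The parallel exponent is $C^{\mathbb P}=C_1$, and the adaptive exponent $C^{\mathbb A}$ is obtained by putting $r=n$. The usual Chernoff exponent is the case $a=b=0$.

Let $\beta_r^{(n)}$ be the infimum of $\beta_n$ over $r$-round strategies with $\alpha_n=0$. Running two strategies side by side shows that this sequence is submultiplicative. Hence the limit
\[
Z_r=\lim_{n\to\infty}-\frac1n\log\beta_r^{(n)}
\]
exists, and so does the limit $Z^{\mathbb A}$ without a bound on the rounds.

Let $\Pi$ and $\overline\Pi$ project onto the spans of the ranges of the $E_i$ and of the $F_j$, respectively. The pair is \emph{transversal} if these two output spaces intersect trivially. In that case we fix $\theta\in(0,1)$ with $\|\overline\Pi\,\Pi\|\leq\theta$.

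Let $\Gamma$ be the Gram matrix of the block row $(E_1,\ldots,E_k,F_1,\ldots,F_{\bar k})$, which has size $d(k+\bar k)$. It determines the pair up to a common isometry on the output. The pair is \emph{nondegenerate} if $\Gamma>0$. Nondegenerate pairs are transversal. We denote by $c_0$ the smallest eigenvalue of the block $[E_i^\dagger E_{i'}]$ and by $c_1$ the largest eigenvalue of the block $[F_j^\dagger F_{j'}]$.

\subsection{Main results}

``Almost every pair'' refers to independent Haar-distributed isometries $U$ and $V$, in dimensions that satisfy
\begin{equation}
d\geq2,\qquad k\bar k\geq d^2,\qquad |B|\geq d(k+\bar k).
\label{eq:dims}
\end{equation}
The second condition makes the exponents finite almost surely, and the third leaves the rank of $\Gamma$ unconstrained. Every pair with $d\geq 2$ belongs to such a family after we add zero Kraus operators and enlarge $B$.

\begin{theorem}[Generic separation]
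\label{thm:generic}
Assume \eqref{eq:dims} and fix real numbers $a,b$. For almost every pair of channels,
\[
C^{\mathbb P}(a,b)<C_3(a,b)\leq C^{\mathbb A}(a,b)<\infty .
\]
\end{theorem}

For the second theorem, define the compact convex set
\[
\cK=\{V^\dagger wU:\ w:K\to L,\ \|wU\|\leq1\},\qquad\text{where } V^\dagger wU=\sum_{ij}w_{ji}F_j^\dagger E_i,
\]
and the two numbers
\[
\lambda=\max\{t\geq 0: tI\in\cK\},\qquad \mu=\max\{t\geq 0:\re X\geq tI\text{ for some }X\in\cK\}.
\]
Both are semidefinite programs in a single channel use, and $\lambda\leq\mu$. Moreover, $\lambda>0$ if and only if $I\in\operatorname{span}\{F_j^\dagger E_i\}$.

\begin{theorem}[Two rounds or infinitely many]
\label{thm:rounds}
Let the pair be transversal, with $I\in\operatorname{span}\{F_j^\dagger E_i\}$.
\begin{enumerate}
\item[(i)] If $\mu=\lambda$, then $Z_2=Z^{\mathbb A}=-2\log\lambda$.
\item[(ii)] If $\mu>\lambda$, then $Z_1<Z_2<Z_3<\cdots<Z^{\mathbb A}\leq-2\log\lambda$.
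\end{enumerate}
\end{theorem}

\begin{corollary}[Generic hierarchy]
\label{cor:hierarchy}
Assume \eqref{eq:dims}. Almost every pair is in case (ii) of Theorem \ref{thm:rounds} and has the following properties for all $r$.
\begin{enumerate}
\item[(a)] If $2^ac_0\geq2^bc_1$, then $C_r(a,b)=Z_r-b$, and the upper limit defining it is a limit.
\item[(b)] For every prescribed type-I exponent larger than $\log(c_1/c_0)-2\log\lambda$, the best type-II exponent with $r$ rounds is $Z_r$.
\end{enumerate}
If moreover $d$ and $k\neq\bar k$ are fixed, the probability that $C_1(0,0)<C_2(0,0)<C_3(0,0)<\cdots$ tends to $1$ as $|B|\to\infty$.
\end{corollary}

\begin{remark}
Reference \cite{SHW} defines the exponents by lower limits. We do not know whether upper and lower limits always agree, and the proof of Theorem \ref{thm:generic} needs upper limits. It gives the separation of the lower limits too whenever the adaptive limit exists. Theorem \ref{thm:rounds}, Corollary \ref{cor:hierarchy} and Example \ref{ex:trine} concern genuine limits.
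\end{remark}

From now on $a$ and $b$ are fixed and usually suppressed.

\section{Strategies seen from the environment}
\label{sec:triples}

\subsection{Positive triples}

We describe a strategy by Gram matrices, as is done for quantum query algorithms in \cite{BSS}. We may assume that the tester applies isometries and discards nothing. The final global states are then unit vectors $u\in H\otimes K^{\otimes n}$ and $v\in H\otimes L^{\otimes n}$, where $H$ is held by the tester. The \emph{triple} of the strategy is
\[
(R,S,G)=\bigl(\Tr_H|u\rangle\langle u|,\ \Tr_H|v\rangle\langle v|,\ \Tr_H|u\rangle\langle v|\bigr).
\]
A triple of operators is called \emph{positive} if $\left(\begin{smallmatrix}R&G\\G^\dagger&S\end{smallmatrix}\right)\geq0$. The triple of a strategy is positive, since this matrix is a marginal of the vector $u\oplus v$. One channel use acts on the three entries through the maps
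\[
\cR(Y)=\Tr_BUYU^\dagger,\qquad \cS(Y)=\Tr_BVYV^\dagger,\qquad \cG(Y)=\Tr_BUYV^\dagger .
\]
We use four elementary facts.
\begin{enumerate}
\item[(T1)] Positivity is preserved if $R$ and $S$ are increased, or if $G$ is multiplied by a scalar of modulus at most one.
\item[(T2)] If $(R,S,G)$ and $(R',S',G')$ are positive, so is $(R\otimes R',S\otimes S',G\otimes G')$.
\item[(T3)] The triple $(|Y^\dagger|,|Y|,Y)$ is positive for every $Y$.
\item[(T4)] For a transversal pair, applying $(\cR,\cS,\cG/\theta)$ to a common tensor factor $A$ of the three entries preserves positivity.
\end{enumerate}
For (T2), take a principal submatrix of the tensor product, and for (T3) use the polar decomposition. For (T4), write the contraction $\overline\Pi\,\Pi/\theta$ as $J_1^\dagger J_0$ with isometries $J_0,J_1:B\to B'$. The map in question is then conjugation by $J_0U\oplus J_1V$ followed by the trace over $B'$.

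\begin{lemma}
\label{lem:extend}
Let a strategy have the triple $(R,S,G)$. Let $(\tilde R,\tilde S,\tilde G)$ be a positive triple with an additional factor $A^{\otimes l}$, whose partial trace over that factor is $(R,S,G)$. Then one more round with $l$ uses produces the triple $(\cR^{\otimes l}(\tilde R),\cS^{\otimes l}(\tilde S),\cG^{\otimes l}(\tilde G))$. Every round has this form.
\end{lemma}

\begin{proof}
Purify the extension by a vector $\tilde u\oplus\tilde v$ with a large auxiliary space $H'$. This vector and $u\oplus v$ purify the same operator. So an isometry $H\to H'\otimes A^{\otimes l}$ maps $u$ to $\tilde u$ and $v$ to $\tilde v$. The tester applies it and sends $A^{\otimes l}$ through the channel. Conversely, the vectors just before a round define such an extension.
\end{proof}

The maps $\cR-c_0\Tr(\cdot)I$ and $c_1\Tr(\cdot)I-\cS$ are completely positive, by the definition of $c_0$ and $c_1$. By induction, every strategy with $n$ uses therefore satisfies
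\begin{equation}
R\geq c_0^nI,\qquad S\leq c_1^nI.
\label{eq:eigs}
\end{equation}

\subsection{Error probabilities}

Let $p_i$ and $q_j$ be the eigenvalues of $R\geq0$ and $S\geq0$, and let $G_{ij}$ be the entries of $G$ in their eigenbases. With the convention $0/0=0$, define
\begin{equation}
h(R,S,G)=\sum_{ij}\frac{|G_{ij}|^2}{p_i+q_j}
=\sup_W\bigl(2\re\Tr WG-\Tr WRW^\dagger-\Tr W^\dagger SW\bigr)
=\sup_W\frac{|\Tr WG|^2}{\Tr WRW^\dagger+\Tr W^\dagger SW}.
\label{eq:h}
\end{equation}
The equalities follow by completing the square in each entry of $W$. The function $h$ is jointly convex and is decreasing in $R$ and $S$. It is defined for triples that are not positive as well.

For positive operators $\rho=\sum_ix_i|u_i\rangle\langle u_i|$ and $\sigma=\sum_jy_j|v_j\rangle\langle v_j|$ in spectral form, the minimum of $\Tr\rho(I-T)+\Tr\sigma T$ over $0\leq T\leq I$ lies between
\[
\sum_{ij}\frac{x_iy_j}{x_i+y_j}|\langle u_i|v_j\rangle|^2
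\]
and twice this number. The lower bound goes back to Nussbaum and Szko{\l}a \cite{NS}, and the two-sided form is due to Cheng and Liu \cite[Thm.~4.2]{ChengLiu}. An earlier upper bound with a spectrum-dependent factor is due to Li \cite[Thm.~2]{Li}.

For the triple of a strategy, the Schmidt decompositions of $u$ and $v$ give $|G_{ij}|^2=p_iq_j|\langle u_i|v_j\rangle|^2$, where $u_i$ and $v_j$ are the eigenvectors of the tester's two states. Optimizing the final measurement thus gives
\begin{align}
h(2^{-nb}R,2^{-na}S,G)\leq\min\bigl(2^{na}\alpha_n+2^{nb}\beta_n\bigr)&\leq2h(2^{-nb}R,2^{-na}S,G),
\label{eq:error}\\
\min\{\beta_n:\alpha_n=0\}&=h(R,0,G).
\label{eq:zero}
\end{align}
In \eqref{eq:zero}, the optimal test projects onto the support of the first state. Note that $h(R,0,G)$ is multiplicative under tensor products of triples.

If $V^\dagger wU=tI$, then inserting $w$ between the environments of one use multiplies the overlap of the two global vectors by $t$. Hence every strategy has $\Tr w^{\otimes n}G=t^n$. By \eqref{eq:h} and \eqref{eq:error}, we recover the known fact \cite{YuZhou,Vence} that
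\begin{equation}
I\in\operatorname{span}\{F_j^\dagger E_i\}\quad\Longrightarrow\quad C^{\mathbb A}<\infty.
\label{eq:finite}
\end{equation}

\subsection{Realizing non-positive inputs}

For operators $\omega_0,\omega_1\geq0$ and $Y$ on $A^{\otimes n}$, put
\[
H_n(\omega_0,\omega_1,Y)=h\bigl(2^{-nb}\cR^{\otimes n}(\omega_0),\,2^{-na}\cS^{\otimes n}(\omega_1),\,\cG^{\otimes n}(Y)\bigr),
\qquad H_n(\omega)=H_n(\omega,\omega,\omega).
\]
A purified parallel strategy with input marginal $\omega$ has weighted error between $H_n(\omega)$ and $2H_n(\omega)$. The next proposition shows that an adaptive tester can choose the three arguments independently, and that $Y$ need not be Hermitian. Its first round serves the same purpose as the first round in \cite{DFY}. The essential point is that the length of this round is governed by the trace norm of a marginal of $Y$, while $Y$ itself may have a much larger norm.

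\begin{proposition}
\label{prop:realize}
Let the pair be nondegenerate, and put $\Lambda=2^{\max\{a,b\}}\|\Gamma^{-1}\|$. Let $n=n_1+n_2$, $\Tr\omega_0\leq1$, $\Tr\omega_1\leq1$ and $\Tr Y=1$. Let $Y'$ be the marginal of $Y$ on the first $n_1$ systems. If $m$ is an integer with
\[
3\theta^m\|Y'\|_1\leq1,\qquad 3\theta^{m+n_1}\|Y\|_1\leq1,
\]
then $P_3^{(m+n)}\leq6\Lambda^mH_n(\omega_0,\omega_1,Y)$. If $n_2=0$, the same bound holds for $P_2^{(m+n)}$.
\end{proposition}

\begin{proof}
By monotonicity of $h$ we may assume that $\omega_0$ and $\omega_1$ are states. With any state $\zeta$ on the last $n_2$ systems, define the states
\[
\hat\omega_0=\frac13\Bigl(\omega_0+\frac{|Y^\dagger|}{\|Y\|_1}+\frac{|Y'^\dagger|}{\|Y'\|_1}\otimes\zeta\Bigr),\qquad
\hat\omega_1=\frac13\Bigl(\omega_1+\frac{|Y|}{\|Y\|_1}+\frac{|Y'|}{\|Y'\|_1}\otimes\zeta\Bigr).
\]
Let $\hat\omega_0'$ and $\hat\omega_1'$ be their marginals on the first $n_1$ systems. By (T1) and (T3), the triples $(\hat\omega_0',\hat\omega_1',\theta^mY')$ and $(\hat\omega_0,\hat\omega_1,\theta^{m+n_1}Y)$ are positive.

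In the first round, send $m$ copies of any state, and call the resulting triple $(R_1,S_1,G_1)$. By (T4), $(R_1,S_1,\theta^{-m}G_1)$ is positive. By (T2), so are
\[
(R_1\otimes\hat\omega_0',\ S_1\otimes\hat\omega_1',\ G_1\otimes Y')
\quad\text{and}\quad
(R_1\otimes\hat\omega_0,\ S_1\otimes\hat\omega_1,\ \theta^{n_1}G_1\otimes Y).
\]
The first of these extends $(R_1,S_1,G_1)$, so by Lemma \ref{lem:extend} it defines a second round with $n_1$ uses. Apply $(\cR,\cS,\cG/\theta)$ to each of the first $n_1$ systems of the other one. The factor $\theta^{n_1}$ cancels, and by (T4) we obtain a positive extension of the triple after the second round. It defines a third round, which ends with the triple
\[
\bigl(R_1\otimes\cR^{\otimes n}(\hat\omega_0),\ S_1\otimes\cS^{\otimes n}(\hat\omega_1),\ G_1\otimes\cG^{\otimes n}(Y)\bigr).
\]
Both $2^{-mb}R_1$ and $2^{-ma}S_1$ are at least $\Lambda^{-m}I$. Also $\|G_1\|_2\leq1$ and $\hat\omega_i\geq\omega_i/3$. The claim follows from \eqref{eq:h} and \eqref{eq:error}.
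\end{proof}

\section{Asymptotic separation for almost all pairs}
\label{sec:generic}

The maps $\cR,\cS,\cG$ correspond linearly to the blocks of $\Gamma$. Appendix \ref{app:null} shows that, under \eqref{eq:dims}, almost every pair is nondegenerate and has an injective $\cG$. Injectivity means that the $F_j^\dagger E_i$ span all operators on $A$. The appendix also shows that a Borel set of nondegenerate pairs, defined in terms of $\Gamma$, is null if for all fixed $\cR$ and $\cS$ it is a Lebesgue null set of linear maps $\cG$.

\subsection{Product inputs are almost never optimal}

For a state $\pi$ on $A$ and a real number $s$, consider the inner product
\[
\langle G,G'\rangle_{\pi,s}=\Tr G^\dagger\bigl(2^{-b}\cR(\pi)\bigr)^{s-1}G'\bigl(2^{-a}\cS(\pi)\bigr)^{-s},
\]
and put
\[
\Ciid=-\log\min_{\pi}\min_{0\leq s\leq1}\|\cG(\pi)\|_{\pi,s}^2 .
\]
This is the best quantum Chernoff exponent \cite{Audenaert,NS} of tensor power inputs with a reference system. We need two estimates, valid for all states $\pi$, all $Y$ and $0\leq s\leq1$:
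\begin{equation}
H_n(\pi^{\otimes n},\pi^{\otimes n},Y^{\otimes n})\leq\|\cG(Y)\|_{\pi,s}^{2n},
\qquad
H_n(\pi^{\otimes n})\geq2^{-n\Ciid-o(n)} .
\label{eq:iid}
\end{equation}
The first follows from $p+q\geq p^{1-s}q^s$. For the second, use $1/(p+q)\geq\frac12\min\{1/p,1/q\}$ and apply the classical Chernoff theorem to the finite measures $|G_{ij}|^2/p_i$ and $|G_{ij}|^2/q_j$ of a single use.

\begin{lemma}
\label{lem:iid}
Under \eqref{eq:dims}, almost every pair satisfies $C_2>\Ciid$.
\end{lemma}

\begin{proof}
Let $(\pi,s)$ be a minimizer, and let $T_\pi$ be the complex space of traceless operators of the form $\Delta=O\pi+\pi O'$. By shifting $O$ and $O'$ by opposite scalars we can arrange that $\Tr O\pi=\Tr\pi O'=0$. For complex $z$, the operator $Y=\pi+z\Delta$ has trace one and equals $(I+zO)\pi(I+zO')-z^2O\pi O'$. The Cauchy--Schwarz inequality therefore gives $\|Y\|_1\leq1+c|z|^2$ for small $z$, with a constant $c$.

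Suppose that $\langle\cG(\pi),\cG(\Delta)\rangle_{\pi,s}\neq0$ for some $\Delta\in T_\pi$. For small $z$ of a suitable phase, $-\log\|\cG(Y)\|_{\pi,s}^2\geq\Ciid+c'|z|$ with $c'>0$. Apply Proposition \ref{prop:realize} with $n_2=0$ to $(\pi^{\otimes n},\pi^{\otimes n},Y^{\otimes n})$. For large $n$ we can take $m/n$ of order $|z|^2$. By \eqref{eq:iid}, the gain in the exponent is of first order in $|z|$ and the loss is of second order. Hence $C_2>\Ciid$.

It remains to show, for fixed $\cR$ and $\cS$, that almost no injective $\cG$ admits a pair $(\pi,s)$ with
\begin{equation}
\langle\cG(\pi),\cG(\Delta)\rangle_{\pi,s}=0\quad\text{for all }\Delta\in T_\pi .
\label{eq:stationary}
\end{equation}
The states of rank $\ell$ form a manifold of real dimension $N=2d\ell-\ell^2-1\geq2$, and $T_\pi$ has complex dimension $N$. Since $\pi\notin T_\pi$, we can vary $\cG$ freely on $T_\pi$ while keeping $\cG(\pi)\neq0$ fixed. So \eqref{eq:stationary} consists of $2N$ real equations with independent differentials. The solutions $(\pi,s,\cG)$ form a manifold whose dimension is that of the space of maps $\cG$ plus $(N+1)-2N<0$. Its projection onto that space is null.
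\end{proof}

\subsection{Improving an entangled parallel strategy}

\begin{definition}
Let $\omega_n$ be permutation-invariant states on $A^{\otimes n}$, with $n$ in an infinite set. They \emph{concentrate} at a state $\pi$ on $A$ if, for every neighbourhood $\mathcal U$ of $\pi$, there is $\kappa>0$ such that for all large $n$ in that set and all $M\geq0$,
\begin{equation}
\Tr\omega_nM\leq(n+1)^{2d^2}\Bigl(\sup_{\sigma\in\mathcal U}\Tr\sigma^{\otimes n}M+e^{-\kappa n}\|M\|\Bigr).
\label{eq:conc}
\end{equation}
\end{definition}

The following lemma is proved in Appendix \ref{app:conc}.

\begin{lemma}
\label{lem:conc}
Under \eqref{eq:dims}, the following holds for almost every pair. If $C_1=C_2=\xi$, then there are states $\omega_n$ that concentrate at some state and satisfy $H_n(\omega_n)\leq2^{-n\xi+o(n)}$.
\end{lemma}

The main step of the separation is the next proposition.

\begin{proposition}
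\label{prop:improve}
Let the pair be nondegenerate. Suppose that the states $\omega_n$ concentrate at $\pi$ and that $H_n(\omega_n)\leq2^{-n\xi+o(n)}$, where $\Ciid<\xi<\infty$. Then $C_3>\xi$.
\end{proposition}

\begin{proof}
\emph{Step 1: a block operator.} Put $\eta=(\xi-\Ciid)/2$. By \eqref{eq:iid}, there is a block length $l$ with $H_l(\pi^{\otimes l})\geq2\cdot2^{-l(\xi-\eta)}$. Take a maximizer $W:K^{\otimes l}\to L^{\otimes l}$ of the ratio in \eqref{eq:h}. Write $U_l=U^{\otimes l}$ and $V_l=V^{\otimes l}$, and define
\[
O_0=2^{-lb}U_l^\dagger W^\dagger WU_l,\qquad O_1=2^{-la}V_l^\dagger WW^\dagger V_l,\qquad
x=\Tr\pi^{\otimes l}V_l^\dagger WU_l,\qquad X=x^{-1}V_l^\dagger WU_l .
\]
After rescaling $W$ we have $x>0$ and
\[
\Tr\pi^{\otimes l}(O_0+O_1)=\tfrac12,\qquad \Tr\pi^{\otimes l}X=1,\qquad x^2\geq2^{-l(\xi-\eta)} .
\]

Let $0<\delta\leq1/20$. Its value is fixed at the end, in terms of $\eta,\xi,\theta,\Lambda$ only. Choose $\epsilon>0$ smaller than both $\delta$ and the mean of $(\cos t-1+\delta)_+$ over a period. Choose a neighbourhood $\mathcal U$ of $\pi$ on which
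\[
|\Tr\sigma^{\otimes l}X-1|\leq\epsilon/2,\qquad \Tr\sigma^{\otimes l}(O_0+O_1)\leq3/4 ,
\]
and let $\kappa$ be as in \eqref{eq:conc}. Finally, $\tau>0$ is small in terms of all these data, and $n$ is large.

\emph{Step 2: a generating function.} Put $N=\lfloor n/(2l)\rfloor$ and $n_1=n-Nl\geq n/2$. Divide the last $Nl$ systems into $N$ blocks, and let $\Tr'$ denote the trace over all of them. Define
\[
\Theta(z)=\Tr'\bigl[(I+zX)^{\otimes N}\omega_n\bigr]=\sum_{j=0}^N\binom Nj z^j\Theta_j,
\qquad \Theta_j=\Tr'\bigl[X^{\otimes j}\omega_n\bigr].
\]
Here $X^{\otimes j}$ acts on the last $j$ blocks, and the expansion uses permutation invariance. By the Cauchy--Schwarz inequality, $\|\Theta(z)\|_1^2\leq\Tr\omega_nM$ for $M=(|I+zX|^2)^{\otimes N}$. If $\sigma\in\mathcal U$, $|z|\leq2\tau$ and $4\tau\|X\|^2\leq\epsilon$, then
\[
\Tr\sigma^{\otimes l}|I+zX|^2\leq\exp\bigl(2\re z+\tfrac32\epsilon|z|\bigr).
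\]
For small $\tau$ we also have $e^{-\kappa n}\|M\|\leq e^{-\kappa n+4\tau N\|X\|}\leq e^{2N\re z}$. Thus \eqref{eq:conc} gives
\begin{equation}
\|\Theta(z)\|_1\leq e^{N(\re z+\epsilon|z|)}\qquad\text{for }\tau/2\leq|z|\leq2\tau .
\label{eq:Theta}
\end{equation}

\emph{Step 3: a coefficient with little cancellation.} The polynomial $f=\Tr\Theta$ has $f(0)=1$, so the mean of $\ln|f(\tau e^{it})|$ is nonnegative. If $|f|\leq e^{\tau N(1-\delta)}$ on this circle, then \eqref{eq:Theta} would give
\[
\ln|f(\tau e^{it})|\leq\tau N\bigl(\epsilon+\cos t-(\cos t-1+\delta)_+\bigr),
\]
whose mean is negative. So $|f|$ exceeds $e^{\tau N(1-\delta)}$ somewhere on the circle. As $f$ has $N+1$ terms, there is an index $j$ with
\begin{equation}
\binom Nj\tau^j|\Tr\Theta_j|\geq e^{\tau N(1-2\delta)} .
\label{eq:big}
\end{equation}
Cauchy's estimate and \eqref{eq:Theta} give $\binom Nj\varrho^j\|\Theta_j\|_1\leq e^{\varrho N(1+\delta)}$ for $\varrho=\tau/2,\tau,2\tau$. Compare these three bounds with \eqref{eq:big}. The radii $\tau/2$ and $2\tau$ give $\frac12(1-5\delta)\tau N\leq j\ln2\leq(1+4\delta)\tau N$. Using also the radius $\tau$ and the inequality $\binom Nj\tau^j\leq e^{\tau N}$, we obtain
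\begin{equation}
\tfrac12\tau N\leq j\leq2\tau N,\qquad
\|\Theta_j\|_1\leq e^{3\delta\tau N}|\Tr\Theta_j|,\qquad
|\Tr\Theta_j|\geq e^{-2\delta\tau N}.
\label{eq:j}
\end{equation}

\emph{Step 4: removing $j$ blocks.} Let $\Tr''$ denote the trace over the last $j$ blocks. On the remaining $n'=n-jl$ systems, define
\[
\tilde\omega_0=\Tr''[O_0^{\otimes j}\omega_n],\qquad
\tilde\omega_1=\Tr''[O_1^{\otimes j}\omega_n],\qquad
Y=\frac{\Tr''[X^{\otimes j}\omega_n]}{\Tr\Theta_j}.
\]
Then $\Tr Y=1$ and $\tilde\omega_i\geq0$. By \eqref{eq:conc} and \eqref{eq:j},
\[
\Tr\tilde\omega_i\leq(n+1)^{2d^2}\bigl((3/4)^j+e^{-\kappa n}\|O_i\|^j\bigr)\leq1
\]
for small $\tau$ and large $n$. Restrict the supremum \eqref{eq:h} defining $H_n(\omega_n)$ to operators of the form $W'\otimes W^{\otimes j}$. This gives
\[
x^{2j}|\Tr\Theta_j|^2\,H_{n'}(\tilde\omega_0,\tilde\omega_1,Y)\leq H_n(\omega_n),
\]
and therefore
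\begin{equation}
H_{n'}(\tilde\omega_0,\tilde\omega_1,Y)\leq e^{4\delta\tau N}\,2^{-n'\xi-jl\eta+o(n)} .
\label{eq:gain}
\end{equation}

\emph{Step 5: realization.} The marginal of $Y$ on the first $n_1$ systems is $\Theta_j/\Tr\Theta_j$. By \eqref{eq:j}, its trace norm is at most $e^{3\delta\tau N}$. Moreover, $\|Y\|_1\leq\|X\|^{2\tau N}e^{2\delta\tau N}\leq\theta^{-n_1}$ for small $\tau$. So Proposition \ref{prop:realize} applies with
\[
m=\Bigl\lceil\frac{3\delta\tau N+\ln3}{\ln(1/\theta)}\Bigr\rceil .
\]
Together with \eqref{eq:gain} and $jl\geq\tau N/2$, it gives
\[
\log P_3^{(n'+m)}\leq-(n'+m)\xi-\tau N\bigl(\tfrac12\eta-c\delta\bigr)+o(n),
\]
where $c>0$ depends only on $\xi$, $\theta$ and $\Lambda$. Choose $\delta<\eta/(2c)$. Since $N$ and $n'+m$ are both of order $n$, we conclude that $C_3>\xi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Consider a nondegenerate pair with injective $\cG$ that satisfies the conclusions of Lemmas \ref{lem:iid} and \ref{lem:conc}. Its exponents are finite by \eqref{eq:finite}. Suppose that $C_3=C_1=\xi$. Then $\xi=C_2>\Ciid$ by Lemma \ref{lem:iid}. Lemma \ref{lem:conc} and Proposition \ref{prop:improve} now give $C_3>\xi$, a contradiction.
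\end{proof}

\section{The hierarchy of rounds}
\label{sec:rounds}

In this section the pair is transversal and $\lambda>0$. Put $Z_*=-2\log\lambda$, and fix $w_0$ with $V^\dagger w_0U=\lambda I$ and $\|w_0U\|\leq1$.

Suppose that $W$ is a tensor product of operators $w$ with $\|wU\|\leq1$. Then $Wu$ is obtained by running the strategy with the contractions $wU$ in place of $U$, so $\|Wu\|\leq1$. By \eqref{eq:h} and \eqref{eq:zero}, every test with $\alpha_n=0$ thus has
\begin{equation}
\beta_n\geq|\langle v|W|u\rangle|^2 .
\label{eq:witness}
\end{equation}
The choice $W=w_0^{\otimes n}$ gives $Z^{\mathbb A}\leq Z_*$. In the same way, replacing $W$ by $W\otimes w_0$ in \eqref{eq:h} shows that one further use multiplies $h(R,0,G)$ by at least $\lambda^2$.

\subsection{The first long round falls short}

The following lemma is proved in Appendix \ref{app:poly}.

\begin{lemma}
\label{lem:poly}
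For every operator $D$ with $\re D>0$ there is $c>0$ with the following property. If $N\geq0$ and a polynomial $f$ satisfies $|f(t)|\leq\|I+tD\|^N$ for all real $t$, then
\[
\max\Bigl\{1,\max_{0\leq t\leq1}|f(t)|\Bigr\}\geq e^{cN}|f(0)| .
\]
\end{lemma}

\begin{proposition}
\label{prop:short}
If $\mu>\lambda$, then $Z_r<Z_*$ for every $r$.
\end{proposition}

\begin{proof}
Choose $w_1$ with $\|w_1U\|\leq1$ and $\re V^\dagger w_1U\geq\mu I$, and put $w_t=(1-t)w_0+tw_1$. Then $V^\dagger w_tU=\lambda(I+tD)$ with $\re D>0$, and $\|w_tU\|\leq1$ for $0\leq t\leq1$.

Take $r$-round strategies that achieve $Z_r$, and pass to a subsequence along which all the ratios $n_i/n$ converge. Let $i$ be the first round with a positive limit $\gamma$. The earlier rounds contain $m=o(n)$ uses. Let $u'$ and $v'$ be the global vectors just before round $i$, and define
\[
f(t)=\langle v'|w_0^{\otimes m}\otimes(I+tD)^{\otimes n_i}|u'\rangle .
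\]
Then $f(0)=\lambda^m$ and $|f(t)|\leq\|I+tD\|^{n_i}$. For large $n$ we have $e^{cn_i}\lambda^m>1$, so Lemma \ref{lem:poly} provides $t\in[0,1]$ with $|f(t)|\geq e^{cn_i}\lambda^m$. In \eqref{eq:witness}, use $w_t$ on the uses of round $i$ and $w_0$ on all others. This gives
\[
\sqrt{\beta_n}\geq\lambda^{n-m}|f(t)|\geq\lambda^ne^{cn_i},
\]
so $Z_r\leq Z_*-2c\gamma\log e$.
\end{proof}

\subsection{An additional round attains the best rate}

Put $\nu(Y)=\max_{X\in\cK}|\Tr XY|$. The set $\cK$ is the unit ball of a norm on its span, and the identity has norm $1/\lambda$. The Hahn--Banach theorem and the minimax theorem give, respectively,
\begin{equation}
\lambda=\min\{\nu(Y):\Tr Y=1\},\qquad \mu=\min\{\nu(Y):\Tr Y=1,\ Y\geq0\}.
\label{eq:dual}
\end{equation}

\begin{proposition}
\label{prop:append}
Let $Y$ attain the first minimum in \eqref{eq:dual}. Suppose that the last round of a strategy has $m$ uses, and that $2\theta^m\|Y\|_1^l\leq1$. Then one more round with $l$ uses can multiply $h(R,0,G)$ by at most $2\lambda^{2l}$.
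\end{proposition}

\begin{proof}
We have $|\Tr w\cG(Y)|\leq\lambda\|wU\|$, and $\|wU\|^2$ is the maximum of $\Tr w\cR(\omega)w^\dagger$ over states $\omega$. Hence
\[
\sup_w\min_\omega\bigl(2\re\Tr w\cG(Y)-\Tr w\cR(\omega)w^\dagger\bigr)\leq\lambda^2 .
\]
By Sion's minimax theorem, some state $\omega$ satisfies $h(\cR(\omega),0,\cG(Y))\leq\lambda^2$. Define the states
\[
\hat\omega_0=\frac12\Bigl(\omega^{\otimes l}+\frac{|Y^\dagger|^{\otimes l}}{\|Y\|_1^l}\Bigr),\qquad
\hat\omega_1=\frac{|Y|^{\otimes l}}{\|Y\|_1^l}.
\]
The triple $(\hat\omega_0,\hat\omega_1,\theta^mY^{\otimes l})$ is positive by (T1) and (T3), and $(R,S,\theta^{-m}G)$ is positive by (T4). Their tensor product is a positive extension of $(R,S,G)$. Apply Lemma \ref{lem:extend}, then use $\hat\omega_0\geq\omega^{\otimes l}/2$ and the multiplicativity of $h(\cdot,0,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rounds}]
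If $\mu=\lambda$, we can take $Y$ to be a state. Then a first round of fixed length, with $2\theta^m\leq1$, allows every $l$ in Proposition \ref{prop:append}. Hence $Z_2=Z^{\mathbb A}=Z_*$.

Let $\mu>\lambda$. Take $r$-round strategies that achieve $Z_r$, with convergent ratios $n_i/n$. Stop them after the last round whose ratio has a positive limit. This removes $o(n)$ uses, so $h(R,0,G)\leq2^{-nZ_r+o(n)}$ still holds. The last round now has length of order $n$. Proposition \ref{prop:append} therefore applies with $l=\lfloor\gamma n\rfloor$ for some $\gamma>0$, and
\[
Z_{r+1}\geq\frac{Z_r+\gamma Z_*}{1+\gamma}>Z_r
\]
by Proposition \ref{prop:short}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hierarchy}]
Almost every pair is nondegenerate and has $\mu>\lambda>0$, by Appendix \ref{app:null}. If $2^ac_0\geq2^bc_1$, then by \eqref{eq:eigs} every eigenvalue of $2^{-nb}R$ is at least every eigenvalue of $2^{-na}S$. Equations \eqref{eq:h}--\eqref{eq:zero} then give
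\[
\tfrac12\,2^{nb}\beta_r^{(n)}\leq P_r^{(n)}\leq2^{nb}\beta_r^{(n)},
\]
which proves (a).

For (b), take $a=\log(c_1/c_0)$ and $b=0$. Achievable exponents $e_{\rm I}$ and $e_{\rm II}$ of the two errors satisfy $\min\{e_{\rm I}-a,e_{\rm II}\}\leq Z_r$ by (a). If $e_{\rm I}-a>Z_*$, this forces $e_{\rm II}\leq Z_r$, and $Z_r$ is attained with $\alpha_n=0$.

For the last claim we may assume $k<\bar k$, by symmetry. Generate the Haar isometries by orthonormalizing Gaussian vectors. The law of large numbers shows that $c_0\to1/k$ and $c_1\to1/\bar k$ in probability as $|B|\to\infty$. So (a) applies to $a=b=0$ with probability tending to one.
\end{proof}

\subsection{An entanglement-breaking example}

Adaptivity is useless for entanglement-breaking channels that share a rank-one projective measurement \cite{SHW}. With a shared three-outcome POVM on a qubit, no finite number of rounds need be optimal.

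\begin{example}
\label{ex:trine}
For $x=0,1,2$, let $M_x=\frac23|e_x\rangle\langle e_x|$ be the trine POVM on a qubit. Let $|\phi_x^\pm\rangle=\cos t_x|0\rangle\pm\sin t_x|1\rangle$ have overlaps $g_x=\cos2t_x$, where $g_0=1/8$ and $g_1=g_2=1/2$. Define
\[
\cM(\rho)=\sum_x(\Tr M_x\rho)\,|x\rangle\langle x|\otimes|\phi_x^+\rangle\langle\phi_x^+|,\qquad
\cMb(\rho)=\sum_x(\Tr M_x\rho)\,|x\rangle\langle x|\otimes|\phi_x^-\rangle\langle\phi_x^-| .
\]
Then the Chernoff exponents $C_r(0,0)$ are limits, and
\[
\log\tfrac{32}{3}=C_1(0,0)<C_2(0,0)<C_3(0,0)<\cdots<\log44 .
\]
\end{example}

\begin{proof}
The pair is transversal with $\theta=1/2$. With the obvious rank-one Kraus operators,
\[
V^\dagger wU=\sum_xw_{xx}g_xM_x,\qquad U^\dagger w^\dagger wU=\sum_x(w^\dagger w)_{xx}M_x ,
\]
so it suffices to consider diagonal $w$. The $M_x$ are linearly independent and sum to $I$. Hence $V^\dagger wU=\lambda I$ forces $w_{xx}=\lambda/g_x$, and $\lambda^{-2}=\|4I+60M_0\|=44$. The choice $w=\operatorname{diag}(0,1,1)$ gives $(I-M_0)/2\in\cK$, so $\mu\geq1/6>\lambda$. By Theorem \ref{thm:rounds}, the $Z_r$ increase strictly and stay below $\log44$.

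For a parallel input $\omega$, Eq.~\eqref{eq:zero} gives the error $\Tr\omega(\sum_xg_x^2M_x)^{\otimes n}$. The smallest eigenvalue of $\sum_xg_x^2M_x$ is $3/32$, so $Z_1=\log(32/3)$.

It remains to show that $C_r(0,0)=Z_r$. Any strategy may keep a copy of each outcome $x$, and then $R$, $S$ and $G$ are diagonal. Applying $\sigma_z$ to every output qubit exchanges the two channels, and gives a strategy with the triple $(S,R,G^\dagger)$. Choosing between the two strategies by a recorded fair coin gives the triple $(\frac{R+S}2,\frac{R+S}2,\re G)$. By \eqref{eq:h} and \eqref{eq:zero}, its type-II error at $\alpha_n=0$ is at most $2h(R,S,G)$. Thus $P_r^{(n)}\leq\beta_r^{(n)}\leq2P_r^{(n)}$ for $a=b=0$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In the dimensions \eqref{eq:dims}, the pairs of channels for which parallel strategies attain the Chernoff exponent form a null set. So do the pairs for which some finite number of rounds attains the whole Hoeffding tradeoff. In particular, once the output is enlarged, arbitrarily small perturbations of a classical or classical-quantum pair with finitely many (and at least two) inputs make adaptivity useful. This contrasts with Stein's setting, where one round is always enough.

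The large output enters in two ways. It makes the pair transversal, so that each round creates room for a non-positive input in the next one. It also lets $\cG$ vary freely, which underlies the null-set arguments. Neither holds for channels of full Kraus rank, and we do not know whether the advantage is generic among those. It also remains open whether the symmetric Chernoff exponent has an infinite hierarchy for almost every pair satisfying \eqref{eq:dims}, and whether its defining upper limit is always a limit.

\appendix

\section{Null sets}
\label{app:null}

Assume \eqref{eq:dims}. Degeneracy of $\Gamma$ and non-injectivity of $\cG$ are real algebraic conditions on the connected manifold of pairs $(U,V)$. Neither holds identically. Indeed, we can take the diagonal blocks of $\Gamma$ equal to $I/k$ and $I/\bar k$, choose a small injective $\cG$, and read off the Kraus operators from $\Gamma^{1/2}$. Hence both conditions define null sets.

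The map $O\mapsto O^\dagger O$ is a submersion onto the Hermitian matrices at every injective $O$. Trace preservation is an affine condition on the diagonal blocks of $\Gamma$. So on nondegenerate pairs, $(U,V)\mapsto\Gamma$ is a submersion into the corresponding affine space, and preimages of Lebesgue null sets are null. The error probabilities at fixed $n$ are continuous in $\Gamma$, so the exponents are Borel functions. By Fubini's theorem, it therefore suffices to prove our null-set statements in the variable $\cG$, with $\cR$ and $\cS$ fixed.

\begin{lemma}
\label{lem:orbit}
Let a general linear group act continuously and linearly on a finite-dimensional vector space, and let $\mathcal N$ be a Borel subset. If $\{g:gx\in\mathcal N\}$ is null for every vector $x$, then $\mathcal N$ is null.
\end{lemma}

\begin{proof}
By Fubini's theorem, $\{(g,x):gx\in\mathcal N\}$ is null. Hence $g^{-1}\mathcal N$ is null for some $g$, and so is $\mathcal N$.
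\end{proof}

\begin{lemma}
Under \eqref{eq:dims}, almost every pair has $\mu>\lambda$.
\end{lemma}

\begin{proof}
The constraint $\|wU\|\leq1$ depends only on $\cR$. For fixed $\cR$ and any injective linear map $\cG$, the function $\nu(Y)=\max_{\|wU\|\leq1}|\Tr w\cG(Y)|$ is a norm. Equation \eqref{eq:dual} then defines $\lambda$ and $\mu$ as continuous functions of $\cG$.

Let the invertible linear maps $T$ on the operators on $A$ act by $\cG\mapsto\cG\circ T^{-1}$. Write $T(Y)=\ell(Y)I/d+T_0(Y)$, where $\ell$ is a linear functional and $T_0$ has traceless values. The dual norm of $\nu$ is differentiable at almost every $\ell$. For such $\ell$, the norm $\nu$ has a unique minimizer $Y_\ell$ on $\{\ell=1\}$. The first problem in \eqref{eq:dual} for $\cG\circ T^{-1}$ then has the unique solution $I/d+T_0(Y_\ell)$. Since $d\geq2$, this solution is not Hermitian for almost every $T_0$, and in that case $\mu>\lambda$. Now apply Lemma \ref{lem:orbit}.
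\end{proof}

\section{Proof of Lemma \ref{lem:conc}}
\label{app:conc}

Fix $\cR$ and $\cS$ from a nondegenerate pair. For every injective linear map $\cG$, whether or not it comes from a pair of channels, define
\[
\Phi(\cG)=\limsup_{n\to\infty}\frac1n\log\sup_{\omega_0,\omega_1,Y}\frac{(\Tr Y)^2}{H_n(\omega_0,\omega_1,Y)},
\]
where $\omega_0$ and $\omega_1$ are states and $Y\geq0$ is nonzero. This is a Borel function. It is greater than $-\infty$ by the first inequality in \eqref{eq:iid}. It is less than $+\infty$ because injectivity provides $w$ with $\Tr w\cG(\cdot)=\Tr(\cdot)$, and we can put $W=w^{\otimes n}$ in \eqref{eq:h}.

For invertible $g$ on $A$, put $\cG_g(Y)=\cG(g^{-1}Y(g^{-1})^\dagger)$. This is a linear group action. Substituting $g^{\otimes n}Y(g^\dagger)^{\otimes n}$ for $Y$ gives
\begin{equation}
\Phi(\cG_g)=\limsup_{n\to\infty}\frac1n\log\sup_{\omega_0,\omega_1,Y}\frac{\bigl(\Tr Y(g^\dagger g)^{\otimes n}\bigr)^2}{H_n(\omega_0,\omega_1,Y)},
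\label{eq:tilt}
\end{equation}
where $H_n$ refers to $\cG$. Since $g'^\dagger g'\leq\|g'g^{-1}\|^2g^\dagger g$, this is a locally Lipschitz function of $g$. By Rademacher's theorem it is differentiable at almost every $g$. By Lemma \ref{lem:orbit}, for almost every $\cG$ the function $g\mapsto\Phi(\cG_g)$ is differentiable at $g=I$. (This is a Borel condition, because it can be tested on a countable dense set of $g$.)

Consider a nondegenerate pair with such a $\cG$, and suppose that $C_1=C_2=\xi$. Equation \eqref{eq:error} gives $C_1\leq\Phi(\cG)$. Proposition \ref{prop:realize}, with $Y$ a state, $n_2=0$ and $m$ constant, gives $\Phi(\cG)\leq C_2$. So $\Phi(\cG)=\xi$.

Along an infinite set of $n$, choose parallel inputs with $H_n(\omega_n)\leq2^{-n\xi+o(n)}$. By convexity of $h$ we may take them permutation invariant. For $O>0$, put
\[
\chi(O)=\limsup_n\frac1n\ln\Tr\omega_nO^{\otimes n},
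\]
with $n$ in this set. Equation \eqref{eq:tilt} gives $\chi(O)\leq\frac{\ln2}2\bigl(\Phi(\cG_{\sqrt O})-\Phi(\cG)\bigr)$. By differentiability, there is a Hermitian operator $\pi$ such that, for all Hermitian $D$,
\begin{equation}
\chi(I+tD)\leq t\Tr\pi D+o(t)\qquad(t\downarrow0).
\label{eq:chi}
\end{equation}
The left side is at least the logarithm of the smallest eigenvalue of $I+tD$. So $\Tr\pi D$ is at least the smallest eigenvalue of $D$ for every $D$, which means that $\pi$ is a state.

We finish with the constrained de Finetti argument of \cite{DSW,LW}. Let $\psi$ be a purification of $\omega_n$ in the symmetric subspace of $(A\otimes A)^{\otimes n}$, whose dimension is $d_n\leq(n+1)^{d^2}$. Then $\psi=d_n\int\langle\phi^{\otimes n}|\psi\rangle\,\phi^{\otimes n}\,d\phi$, with the uniform probability measure on unit vectors. Writing $\sigma_\phi$ for the marginal of $\phi$, we obtain for all $M\geq0$
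\begin{equation}
\Tr\omega_nM\leq d_n^2\int|\langle\phi^{\otimes n}|\psi\rangle|^2\,\Tr\sigma_\phi^{\otimes n}M\,d\phi .
\label{eq:definetti}
\end{equation}
For every $O>0$, the Cauchy--Schwarz inequality gives
\[
|\langle\phi^{\otimes n}|\psi\rangle|^2\leq(\Tr\sigma_\phi O^{-1})^n\,\Tr\omega_nO^{\otimes n}.
\]
Given a state $\sigma\neq\pi$, take $O=I+t(\sigma-\pi)$. By \eqref{eq:chi},
\[
\ln\Tr\sigma O^{-1}+\chi(O)\leq-t\|\sigma-\pi\|_2^2+o(t)<0
\]
for small $t$. The same $O$ works on a neighbourhood of $\sigma$. Finitely many of these neighbourhoods cover the states outside an open neighbourhood $\mathcal U$ of $\pi$. Hence there is $\kappa>0$ such that $|\langle\phi^{\otimes n}|\psi\rangle|^2\leq e^{-\kappa n}$ whenever $\sigma_\phi\notin\mathcal U$ and $n$ is large. Inserting this in \eqref{eq:definetti} gives \eqref{eq:conc}. \hfill$\square$

\section{Proof of Lemma \ref{lem:poly}}
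\label{app:poly}

The argument is of the logarithmic-integral type familiar from the theory of entire functions \cite{Koosis}. Let $\re D\geq\delta I$ with $\delta>0$, and put $t_0=\min\{1,\delta/\|D\|^2\}$. For $0\leq t\leq t_0$,
\[
\|I-tD\|^2\leq1-2t\delta+t^2\|D\|^2\leq e^{-t\delta}.
\]
Define $\varphi(t)=-\delta|t|/2$ on $[-t_0,0]$, $\varphi(t)=0$ on $[0,t_0]$, and $\varphi(t)=\ln(1+|t|\,\|D\|)$ elsewhere. With $M=\max\{1,\max_{[0,1]}|f|\}$, we have $\ln|f|\leq\ln M+N\varphi$ on the real line.

In each of the upper and lower half-planes, $\ln|f|$ is at most the Poisson integral of its boundary values. Also, $\ln|f(0)|$ is at most the mean of $\ln|f|$ on the circle of radius $\varrho$. Averaging the Poisson kernel over this circle gives
\[
\ln|f(0)|\leq\ln M+N\int_{\mathbb R}\varphi(t)k_\varrho(t)\,dt,
\qquad
k_\varrho(t)=\frac1{\pi^2t}\ln\Bigl|\frac{t+\varrho}{t-\varrho}\Bigr| ,
\]
where $\pi$ is now the circle constant and $k_\varrho$ is a probability density. We have $k_\varrho(t)\geq2\varrho/(\pi^2t^2)$ for $|t|>\varrho$, and $k_\varrho(t)\leq4\varrho/(\pi^2t^2)$ for $|t|\geq2\varrho$. For $\varrho\leq t_0/2$, it follows that
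\[
\int\varphi\,k_\varrho\leq\frac{\varrho}{\pi^2}\Bigl(-\delta\ln\frac{t_0}{\varrho}+8\int_{t_0}^\infty\frac{\ln(1+t\|D\|)}{t^2}\,dt\Bigr).
\]
For a sufficiently small $\varrho$, depending only on $D$, the right side is a negative number $-c$. Then $M\geq e^{cN}|f(0)|$. \hfill$\square$

\end{document}
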